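# Recommending Links to Maximize the Probability of Winning an Election

Claude

*Autonomous unpublished manuscript*

**Abstract:** A campaign can add links from its supporters to other voters so that its message travels further. Known algorithms for choosing these links approximate the expected margin of victory, and they can almost surely lose an election that one link would win. We study the probability of winning itself. For $n$ voters and a fixed number of candidates, we give a randomized polynomial-time algorithm that selects $O(B\log n/\varepsilon)$ links whose probability of victory is at least that of the best $B$ links minus $\varepsilon$. The same set has this guarantee under every anonymous monotone voting rule at once. For a given scoring rule with polynomially bounded integer scores and any number $m$ of candidates, $O(B\log(nm)/\varepsilon)$ links suffice. Assuming the Small Set Expansion Hypothesis and NP ⊄ BPP, the factor $\log n/\varepsilon$ is optimal already for two-candidate majority. Finally, we prove a dichotomy for anonymous, homogeneous rules with a fixed number of candidates that reject a candidate ranked last by almost everyone, when voters may differ in how far the message moves them. Either the rule is monotone and our algorithm applies, or no efficient algorithm comes within $1/40$ of the optimum with any number of links, unless NP ⊆ BPP.

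**Keywords:** computational social choice; election control; influence maximization; graph augmentation; probability of victory; approximation algorithms

## 1. Introduction

A party that campaigns on a social network depends on who is connected to its supporters. If it can create new connections, for instance through a recommendation system, then it can change which voters hear its message. To judge how exposed an election is, we need to know whether a winning set of connections can be found efficiently, and whether the choice of voting rule makes a difference.

Corò, D'Angelo and Velaj [1] formalized this form of control in the model of Wilder and Vorobeychik [2]. Their stated aim is to maximize the chances of a target candidate. As a proxy they use the expected margin of victory under plurality, which they approximate within a factor arbitrarily close to $\frac13(1-1/e)$. They leave open other voting rules, other diffusion models, and uncertain edge weights.

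The probability of victory is harder to handle. It is not submodular, and at a fixed budget it is NP-hard to approximate within any factor [2]. Converting most of the required voters is worth nothing. In this work, we keep the winning condition exact and ask how many more links an efficient manipulator needs in order to compete with an optimal one.

### 1.1. Original Contribution

We prove the following results.

- **One set of links for all monotone rules.** Given $d$ classes of voters, we compute with high probability a set $S$ of $O(dB\log n/\varepsilon)$ links with the following property. For every set $T$ of $B$ links, with probability at least $1-\varepsilon$ over the cascade, $S$ reaches at least as many voters as $T$ in every class (Theorem 2). Hence, for a fixed number of candidates, $O(B\log n/\varepsilon)$ links come within $\varepsilon$ of the optimal probability of victory under all anonymous monotone rules simultaneously (Corollary 1).
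- **Any number of candidates.** For a given scoring rule with polynomially bounded integer scores, such as plurality or Borda, $O(B\log(nm)/\varepsilon)$ links suffice (Theorem 3).
- **Matching lower bounds.** Unless NP ⊆ BPP, the factor $d\log n/\varepsilon$ is optimal for the class-by-class guarantee (Theorem 4). If we also assume the Small Set Expansion Hypothesis, then $\log n/\varepsilon$ is optimal for the probability of victory under two-candidate majority (Theorem 5).
- **A dichotomy.** Assume NP ⊄ BPP. Fix the number of candidates, and let each voter have her own number of positions by which the message raises the target. An anonymous, homogeneous rule that rejects a candidate ranked last by almost everyone admits such a guarantee if and only if it is monotone. For non-monotone rules, even an unlimited budget does not help (Theorem 6 and Corollary 2).

## 2. Related Work

Wilder and Vorobeychik [2] introduced election control by seeding an independent cascade. Besides the hardness result above, they gave a bicriteria algorithm for the probability of victory under plurality. It is compared with the optimum for a larger required number of converted voters, so it gives no guarantee for elections that can only be won narrowly. Corò et al. [3] approximated the expected margin for scoring rules under the Linear Threshold Model. Castiglioni et al. [4] proved inapproximability results for the margin with richer messages and with general edge additions and removals. The idea that a non-monotone rule may resist manipulation for computational reasons goes back to Bartholdi and Orlin [5].

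Zhang et al. [6] minimized the number of seeds that reach a given threshold with a given probability. They preserve the probability, but in addition to a logarithmic factor they pay an additive term that depends on the variance of the cascade. They bound this term by $O(\sqrt n)$ for one-way bipartite graphs. Xie and Ahmed [7] traded cost against failure probability in chance-constrained covering. For one known threshold, our trade-off is close in spirit to theirs and to the covering methods of Wolsey [8] and of Azar and Gamzu [9], whose normalized marginal gains we use. The additional difficulty here is that the number of voters to be matched depends both on the cascade and on the unknown competing solution.

We handle this by treating each realization of the cascade as an agent in a committee selection problem. Cheng et al. [10] introduced stable lotteries, and computed them for rankings and against deviations of constant size. Jiang et al. [11] proved that 32-approximately stable committees exist for all monotone preferences, without a general polynomial-time algorithm. We borrow the zero-sum view from both papers and the iterated rounding from [11]. Gao et al. [12] compute approximately stable committees for approval preferences. Munagala et al. [13] treat submodular utilities but approximate the utilities, which would not preserve a victory. To our knowledge, Theorem 1 is the first polynomial-time logarithmic approximation of stability for bounded integer submodular utilities that leaves the utilities exact. Its new ingredient is Lemma 1, which replaces the exponentially many deviating sets by prices on single links.

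## 3. Preliminaries

### 3.1. Cascades with Added Links

Let $G=(V,E)$ be a directed graph on $n\ge3$ nodes, with rational probabilities $p:V\times V\to[0,1]$ and seeds $A_0\subseteq V$. The set of candidate *links* is $L=(A_0\times V)\setminus E$, and $N=|L|$.

We use the live-edge description of the Independent Cascade Model [14]. A random set $X\subseteq E\cup L$ contains each pair $(u,v)$ independently with probability $p_{uv}$. For $S\subseteq L$, let $R_X(S)$ be the set of nodes reachable from $A_0$ along $X\cap(E\cup S)$. This is distributed as the set of nodes influenced after adding $S$, and it lets us compare different solutions on the same $X$.

A path can be cut at its last seed, after which it contains at most one link. Therefore
$$R_X(S)=R_X(\emptyset)\cup\bigcup_{\ell\in S}R_X(\{\ell\}).\tag{1}$$
It follows that, for any non-negative node weights, the weight of $R_X(S)$ is a monotone submodular function of $S$.

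### 3.2. Hardness Results

An algorithm is *efficient* if it is randomized, runs in polynomial time, and succeeds with probability at least $2/3$. SSEH denotes the Small Set Expansion Hypothesis [15]. Our lower bounds use three known results.

**Fact 1** (Set Cover [16]). *There are a constant $\gamma>0$ and a polynomial-time reduction from a 3SAT formula $\varphi$ to a set system $(\Omega,\mathcal F)$ of size $\sigma=|\Omega|+|\mathcal F|\ge|\varphi|$ and an integer $b$ with the following property. If $\varphi$ is satisfiable, then $b$ sets cover $\Omega$. Otherwise, every cover has more than $\gamma b\ln\sigma$ sets.*

By padding $\varphi$, we can make $\sigma$ exceed any fixed polynomial in the original length of $\varphi$.

**Fact 2** (Maximum Coverage [17]). *Given $(\Omega,\mathcal F)$ and $b$, it is NP-hard to distinguish the case where $b$ sets cover $\Omega$ from the case where any $b$ sets cover at most $\frac23|\Omega|$ elements.*

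**Fact 3** ([18], Lemma 9). *Assume SSEH. For every $\xi>0$, given a bipartite graph with $\nu$ vertices on each side, it is NP-hard to distinguish the case where it contains $K_{(1/2-\xi)\nu,(1/2-\xi)\nu}$ from the case where it contains no $K_{\xi\nu,\xi\nu}$.*

## 4. Problem Statement

There are $m\ge2$ candidates, one of which is the target $c_*$. Each node $v$ is a voter with a ranking $\pi_v$. If $v$ is reached, she uses instead a revised ranking $\pi'_v$, obtained by moving $c_*$ up by a given number $s_v\ge0$ of positions. The model of [1,2] is the *one-step model*, in which $s_v=1$ unless $c_*$ is already first.

A voting rule $r$ determines, for each profile of rankings, whether $c_*$ wins. It is *anonymous* if this depends only on how many voters have each ranking. It is *monotone* if raising $c_*$ in one ranking never turns a victory into a defeat. Let $\mathrm{POV}_r(S)$ be the probability that $c_*$ wins when the voters in $R_X(S)$ revise their rankings, and let
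$$\mathrm{OPT}_r(B)=\max_{T\subseteq L,\ |T|\le B}\mathrm{POV}_r(T).$$
Given $B\ge1$ and $\varepsilon\in(0,1)$, we seek a small set $S\subseteq L$ with $\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-\varepsilon$.

In all examples and reductions, links that are not mentioned have probability zero.

As a first example, take two candidates and suppose that converting one opponent is enough to win. One link of probability 1 leads to a single opponent. Another $t\ge2$ links, each of probability $1/t^2$, lead to supporters who all reach the same $3t^2$ opponents with certainty. The greedy algorithm for the expected margin [1] takes all $t$ risky links first, since each adds at least $3(1-1/t)>1$ expected votes. With $t=\Theta(\sqrt n)$ links it thus wins with probability at most $1/t$, although one link wins surely.

As a second example, consider plurality with runoff on the following profile.

| Voters | Ranking |
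|---|---|
| 5 | $c_*\succ c_2\succ c_3$ |
| 4 | $c_2\succ c_*\succ c_3$ |
| 5 | $c_2\succ c_3\succ c_*$ |
| 6 | $c_3\succ c_*\succ c_2$ |

Initially $c_*$ is eliminated in the first round. If two voters of the second row are reached, then $c_*$ beats $c_2$ in the runoff by 13 to 7. If all four are reached, then $c_*$ meets $c_3$ and loses by 9 to 11. So this rule is not monotone.

## 5. Approximation Result

In this section, we first construct a set of links that is rarely outperformed on a finite family of objectives. We then apply the construction to sampled cascades and derive the consequences for elections.

### 5.1. Ladders and Prices

The objectives need not be submodular. We only require that reaching each level is a submodular covering problem.

**Definition 1.** A *ladder* is a non-decreasing function $u:2^L\to\mathbb Z$ together with a *deficit* $D_\tau:2^L\to\mathbb Z_{\ge0}$ for each integer $\tau$ with $u(\emptyset)<\tau\le u(L)$. We require that $-D_\tau$ is monotone and submodular, and that $D_\tau(S)=0$ if and only if $u(S)\ge\tau$. The *weight* of the ladder is $\sum_\tau D_\tau(\emptyset)$.

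Throughout, $W\ge1$ is an upper bound on the weights and $\lambda\ge1+\ln W$ is a rational number. For a vector $q\in\mathbb R^L$ we write $q(T)=\sum_{\ell\in T}q(\ell)$.

For $A\subseteq L$ with $D_\tau(A)>0$, define the *price* of a link $\ell$ as the fraction of the deficit that it removes:
$$q_{\tau,A}(\ell)=\frac{D_\tau(A)-D_\tau(A\cup\{\ell\})}{D_\tau(A)}\in[0,1].$$
If $D_\tau(A)=0$, put $q_{\tau,A}=0$. When $u(A)<\tau\le u(T)$, submodularity gives Wolsey's inequality [8]:
$$q_{\tau,A}(T)\ge\frac{D_\tau(A)-D_\tau(A\cup T)}{D_\tau(A)}=1.\tag{2}$$

The next lemma attaches prices to a random set. Every better set is expensive, while a random link is cheap.

**Lemma 1.** *Let $u$ be a ladder and let $y$ be a probability distribution on $L$. Draw $\ell_1,\dots,\ell_k$ independently from $y$, and let $S_t=\{\ell_1,\dots,\ell_t\}$. If $u(S_k)=u(L)$, let $q=0$. Otherwise, let $q=q_{u(S_k)+1,\,S_t}$, where $t\in\{0,\dots,k-1\}$ is chosen to minimize $\langle y,q\rangle$. Then:*

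*(a) $q(T)\ge1$ for every $T$ with $u(T)>u(S_k)$;*

*(b) $\mathbf E\langle y,q\rangle\le\lambda/k$.*

**Proof.** Part (a) follows from (2), because $u(S_t)\le u(S_k)$.

For (b), fix $\rho\in(0,1]$. For each level $\tau$ and each $t\le k$, define
$$Z^\tau_t=D_\tau(S_t)\cdot\mathbf 1\big[\langle y,q_{\tau,S_s}\rangle\ge\rho\text{ for all }0\le s<t\big].$$
By the definition of the prices,
$$\mathbf E[D_\tau(S_{t+1})\mid \ell_1,\dots,\ell_t]=\big(1-\langle y,q_{\tau,S_t}\rangle\big)D_\tau(S_t).$$
The indicator in $Z^\tau_{t+1}$ is determined by $\ell_1,\dots,\ell_t$, and it vanishes unless $\langle y,q_{\tau,S_t}\rangle\ge\rho$. Hence $\mathbf E Z^\tau_{t+1}\le(1-\rho)\mathbf E Z^\tau_t$, and so $\mathbf E Z^\tau_k\le e^{-\rho k}D_\tau(\emptyset)$.

Suppose that $\langle y,q\rangle\ge\rho$. Then $\tau=u(S_k)+1$ is a level with $D_\tau(S_k)\ge1$. By the choice of $q$, the indicator in $Z^\tau_k$ equals 1. Thus $\sum_\tau Z^\tau_k\ge1$, and Markov's inequality gives $\mathbf P(\langle y,q\rangle\ge\rho)\le We^{-\rho k}$. Therefore
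$$\mathbf E\langle y,q\rangle\le\int_0^\infty\min\{1,We^{-\rho k}\}\,d\rho=\frac{1+\ln W}{k}.\qquad\square$$

### 5.2. A Set That Is Rarely Outperformed

Let $\mathcal U$ be a finite family of ladders, possibly with repetitions, and let $K\ge1$ be an integer budget. If $K\ge N$ we return $L$, which no set outperforms. So assume $K<N$.

The inner loop of Algorithm 1 uses multiplicative weights to make every link cheap on average. The outer loop is the iterated rounding of Jiang et al. [11].

**Algorithm 1:** STABLELINKS

*Input:* ladders $\mathcal U$; budget $K$. *Output:* $S\subseteq L$ with $|S|\le K$.

Set $S:=\emptyset$, $\mathcal U_1:=\mathcal U$ and $H:=\lfloor\log_2(K+1)\rfloor$. For each phase $a=1,\dots,H$, as long as $\mathcal U_a\neq\emptyset$, do the following.

1. Set $k:=2^{H-a}$, $I:=4k\lceil\log_2N\rceil$, and $w(\ell):=1$ for all $\ell\in L$.
2. For $i=1,\dots,I$:
   - Set $y:=w/w(L)$.
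   - Draw $k$ links independently from $y$ and call their set $S^i$. For each $u\in\mathcal U_a$, compute from this draw the vector $q^i_u$ of Lemma 1, and let $q^i$ be the average of these vectors. Redraw until $\langle y,q^i\rangle\le2\lambda/k$.
   - Set $w(\ell):=w(\ell)(1+q^i(\ell))$ for all $\ell$.
3. For each $u\in\mathcal U_a$, let $\theta_u$ be the $(I/4)$-th smallest of $u(S^1),\dots,u(S^I)$.
4. Choose $i$ such that $u(S^i)\ge\theta_u$ for at least three quarters of $\mathcal U_a$, and call these ladders *settled*. Set $S:=S\cup S^i$, and let $\mathcal U_{a+1}$ consist of the other ladders of $\mathcal U_a$.

**Lemma 2.** *In each phase, every iteration of Step 2 needs at most two draws in expectation, and*
$$\frac1I\sum_{i=1}^Iq^i(\ell)\le\frac{4\lambda}{k}\qquad\text{for every }\ell\in L.$$

**Proof.** By Lemma 1(b), linearity and Markov's inequality, a draw is accepted with probability at least $1/2$. An accepted draw multiplies $w(L)$ by $1+\langle y,q^i\rangle\le e^{2\lambda/k}$. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy
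$$2^{\sum_iq^i(\ell)}\le w(\ell)\le w(L)\le Ne^{2\lambda I/k}.$$
Taking logarithms and using $\lambda\ge1$, we get $\frac1I\sum_iq^i(\ell)\le\frac1{4k}+\frac{2\lambda}{k\ln2}\le\frac{4\lambda}k$. $\square$

We can now prove the guarantee of the algorithm.

**Theorem 1.** *Given oracles for the ladders and their deficits, Algorithm 1 runs in expected polynomial time. It returns a set $S$ with $|S|\le K$ such that, for every $T\subseteq L$,*
$$\big|\{u\in\mathcal U:u(T)>u(S)\}\big|\le128\,\lambda\,\frac{|T|}{K}\,|\mathcal U|.$$

**Proof.** Each $u\in\mathcal U_a$ satisfies $u(S^i)\ge\theta_u$ for at least $3I/4$ indices $i$. By averaging, the index required in Step 4 exists. Hence $|\mathcal U_a|\le4^{1-a}|\mathcal U|$. Moreover, $|S|\le\sum_a2^{H-a}=2^H-1\le K$. The running time follows from Lemma 2, since each weight is a product of polynomially many rationals of polynomial length.

The inequality is trivial for $T=\emptyset$, so let $T\ne\emptyset$. Suppose that $u$ is settled in phase $a$ and $u(T)>u(S)$. Then $u(T)>\theta_u$, so $u(T)>u(S^i)$ for at least $I/4$ indices of that phase. By Lemma 1(a),
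$$\frac1I\sum_iq^i_u(T)\ge\frac14.$$
By Lemma 2, the sum of the left-hand side over all $u\in\mathcal U_a$ is at most $4\lambda|T||\mathcal U_a|/2^{H-a}$. So the number of such ladders is at most
$$16\lambda|T|\cdot4^{1-a}|\mathcal U|\cdot2^{a-H}=C\,2^{-a},\qquad\text{where }C=64\lambda|T||\mathcal U|2^{-H}.$$
At most $4^{-H}|\mathcal U|\le C2^{-H}$ ladders are never settled. The total is at most $C\big(\sum_{a=1}^H2^{-a}+2^{-H}\big)=C$. Since $2^H>K/2$, the theorem follows. $\square$

A monotone submodular function $u:2^L\to\{0,\dots,U\}$ is a ladder of weight at most $U^2$, with deficits $D_\tau=\max\{0,\tau-u\}$. In the terminology of [11], Theorem 1 therefore computes an $O(1+\log U)$-approximately stable committee for such utilities and unit costs.

### 5.3. Application to Elections

**Lemma 3.** *Suppose that each live-edge set $X$ defines $d$ ladders $u_{X,1},\dots,u_{X,d}$ of weight at most $W$, which can be evaluated, with their deficits, in polynomial time. Given $K$ and $\delta\in(0,1)$, we can compute a set $S$ of at most $K$ links in expected time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, this set satisfies*
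$$\mathbf P_X\big(\exists j:\ u_{X,j}(T)>u_{X,j}(S)\big)\le129\,d\lambda\,\frac{|T|}K\qquad\text{for all }T\subseteq L.$$

**Proof.** We may assume $K<N$. Draw $M=\lceil K^2(N+\ln(1/\delta))\rceil$ independent live-edge sets and run Algorithm 1 on their $dM$ ladders. By Theorem 1, for every $T$ the event in the statement occurs in at most a fraction $128d\lambda|T|/K$ of the samples.

Fix any pair $(S,T)$. By Hoeffding's inequality, the true probability of the event exceeds its sample frequency by more than $1/K$ with probability at most $e^{-2M/K^2}$. There are $4^N$ pairs, and $4^Ne^{-2M/K^2}\le\delta$. So with probability at least $1-\delta$ this happens for no pair. The claim follows for $T\ne\emptyset$, and for $T=\emptyset$ the event is empty. $\square$

**Theorem 2.** *Given classes $V_1,\dots,V_d\subseteq V$, a budget $K$ and $\delta\in(0,1)$, we can compute in expected polynomial time a set $S$ of at most $K$ links that, with probability at least $1-\delta$, satisfies*
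$$\mathbf P_X\big(\exists j:\ |R_X(T)\cap V_j|>|R_X(S)\cap V_j|\big)\le400\,d\ln n\cdot\frac{|T|}K\qquad\text{for all }T\subseteq L.\tag{3}$$

**Proof.** By (1), the function $S\mapsto|R_X(S)\cap V_j|$ is monotone and submodular, so it is a ladder of weight at most $n^2$. We have $1+\ln n^2\le3\ln n$. Apply Lemma 3 with a rational $\lambda\in[3\ln n,\,3.1\ln n]$. $\square$

**Corollary 1.** *We can compute in expected polynomial time one set $S$ of at most $\lceil400\,dB\ln n/\varepsilon\rceil$ links such that, with probability at least $1-\delta$,*
$$\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-\varepsilon$$
*holds simultaneously:*

*(a) for all anonymous monotone rules $r$, with $d=m\cdot m!$, or with $d=1$ if $m=2$;*

*(b) in the one-step model, for all monotone rules $r$ that depend only on the pairwise tallies and on how often each candidate occupies each position, with $d=(m-1)^2$.*

**Proof.** Consider the voters with $\pi'_v\ne\pi_v$. For (a), group them by the pair $(\pi_v,\pi'_v)$. For (b), group them by the position of $c_*$ and the candidate directly above it. In both cases there are at most $d$ classes, and the outcome depends only on the number of revised voters in each class. Apply Theorem 2 to these classes, and suppose that (3) holds.

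Fix $r$ and let $T$ attain $\mathrm{OPT}_r(B)$. With probability at least $1-\varepsilon$ over $X$, the set $R_X(S)$ has a subset $Z$ with the same class counts as $R_X(T)$. If revising $R_X(T)$ elects $c_*$, then so does revising $Z$. By monotonicity, so does revising all of $R_X(S)$. $\square$

Part (b) covers all scoring rules as well as Copeland, maximin, Bucklin and Kemeny. The algorithm never evaluates the rule, so it does not matter if computing the winner is hard.

For a single scoring rule, the dependence on $m$ becomes logarithmic. Let $\mathrm{mov}_X(S)$ be the final score of $c_*$ minus the highest final score of another candidate.

**Theorem 3.** *Given a scoring rule with integer scores $\alpha_1\ge\dots\ge\alpha_m\ge0$ and $\alpha_1\ge1$, we can compute in expected polynomial time a set $S$ of at most $\lceil400B\ln(nm\alpha_1)/\varepsilon\rceil$ links that, with probability at least $1-\delta$, satisfies*
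$$\mathbf P_X\big(\mathrm{mov}_X(T)>\mathrm{mov}_X(S)\big)\le\varepsilon\qquad\text{for all }T\text{ with }|T|\le B.$$
*In particular, $\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-\varepsilon$, whether ties count as victories or as defeats.*

**Proof.** For $c\ne c_*$, let $f_c(S)$ be the final score of $c_*$ minus that of $c$. A revision cannot lower the score of $c_*$ or raise that of $c$. So $f_c$ is a constant plus a non-negatively weighted count of $R_X(S)$, and by (1) it is monotone and submodular. Therefore $\mathrm{mov}_X=\min_cf_c$ is a ladder with deficits
$$D_\tau(S)=\sum_{c\ne c_*}\max\{0,\tau-f_c(S)\}.$$
Since $|f_c|\le n\alpha_1$, there are at most $2n\alpha_1$ levels, and each has $D_\tau(\emptyset)\le2mn\alpha_1$. Thus we can take $W=4mn^2\alpha_1^2$, and $1+\ln W\le3\ln(nm\alpha_1)$. Apply Lemma 3 with $d=1$, choosing $\lambda$ between $3\ln(nm\alpha_1)$ and $3.1\ln(nm\alpha_1)$. $\square$

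**Remark 1.** This section uses only (1) and the ability to sample $X$ from a distribution that does not depend on $S$. Its results therefore also hold when the edge probabilities are drawn from a given samplable prior. They hold in the Linear Threshold Model as well, provided the weights entering each node, candidate links included, sum to at most 1 [14]. Seeding is the case of one non-voting seed whose links all have probability 1.

## 6. Optimality of the Budget

In this section, we show that the factors $d$, $\log n$ and $1/\varepsilon$ must be paid together. Both proofs use one network. Put $c_0=\gamma/128$, with $\gamma$ as in Fact 1.

### 6.1. The Switch Network

Take a set system $(\Omega,\mathcal F)$ of size $\sigma$ and a hypergraph $(Y,\mathcal H)$ with $|Y|=|\mathcal H|=h\ge2$. Hyperedges may be empty or repeated. The network has the following nodes:

- one seed $v_0$;
- a *relay* $(x,F)$ for each $x\in Y$ and $F\in\mathcal F$;
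- a *switch* $z_Q$ for each $Q\in\mathcal H$;
- a *swing voter* $(Q,x,\omega)$ for each $Q\in\mathcal H$, $x\in Q$ and $\omega\in\Omega$.

There are at most $2h^2\sigma$ nodes. The links from $v_0$ to the relays have probability 1. The seed has an edge of probability $1/h$ to each switch. The remaining edges have probability 1: relay $(x,F)$ points to every swing voter $(Q,x,\omega)$ with $\omega\in F$, and switch $z_Q$ points to every swing voter whose first coordinate is not $Q$.

We say that $S$ *covers* a vertex $x$ if the sets $F$ with $(v_0,(x,F))\in S$ cover $\Omega$. It covers a hyperedge if it covers all its vertices. Let $\chi(S)$ be the fraction of hyperedges that $S$ covers.

**Lemma 4.** *Let $\beta=(1-1/h)^{h-1}>1/e$. For each $Q$, with probability $\beta/h$ the only switch reached is $z_Q$. In that event, all swing voters are reached if and only if $S$ covers $Q$. Overall, all swing voters are reached with probability at least $\beta'+\beta\chi(S)$, with equality if $\chi(S)<1$, where $\beta'$ does not depend on $S$.*

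**Proof.** If $z_Q$ is the only switch reached, it reaches all swing voters except those of the form $(Q,x,\omega)$. These can then be reached only through relays, and all of them are reached exactly when $S$ covers $Q$. If at least two switches are reached, then so are all swing voters. Let $\beta'$ be the probability of this event. If no switch is reached, then reaching all swing voters requires $\chi(S)=1$. $\square$

**Theorem 4.** *Assume NP ⊄ BPP, and fix $d\ge1$ and $\varepsilon\in(0,1/16]$. No efficient algorithm, on all instances with $d$ classes and $n$ sufficiently large, finds at most $c_0dB\ln n/\varepsilon$ links for which the probability in (3) is at most $\varepsilon$ for all $T$ with $|T|\le B$.*

**Proof.** Let $h=\lfloor1/(3\varepsilon)\rfloor\ge1/(6\varepsilon)$, and let $\mathcal H$ consist of the $h$ singletons of $Y$. Given a formula $\varphi$, apply Fact 1 with $\sigma\ge2dh^2$. Take $d$ copies of the switch network that share only the seed, so that $n\le\sigma^2$. Let $V_j$ be the set of swing voters of copy $j$, and let $B=b$.

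Suppose that $\varphi$ is satisfiable and that $S$ does not cover some vertex $x$ of some copy. Some set $T$ of $b$ links covers $x$. By Lemma 4, $T$ outperforms $S$ in that class with probability at least $\beta/h>\varepsilon$. So a correct output covers all $dh$ vertices.

If $\varphi$ is unsatisfiable, then covering all $dh$ vertices takes more than
$$dh\gamma b\ln\sigma\ge\frac{\gamma\, dB\ln n}{12\varepsilon}$$
links, which exceeds the allowance. Testing whether the output is within the allowance and covers all vertices therefore decides $\varphi$. $\square$

### 6.2. Two-Candidate Majority

We first amplify Fact 3 by a product construction.

**Lemma 5.** *Assume SSEH. For every integer $g\ge1$ and every $\eta>0$, it is NP-hard to distinguish the following cases for a hypergraph with $h$ vertices and $h$ hyperedges.*

*Yes: some set of at most $2^{1-g}h$ vertices contains at least $2^{-1-g}h$ hyperedges.*

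*No: every set of at most $h/2$ vertices contains at most $\eta h$ hyperedges.*

**Proof.** Choose $\xi>0$ such that $g\xi\le\min\{\eta,1/2\}$, $(1+2\xi)^g\le2$ and $(1-2\xi)^g\ge1/2$. Take a bipartite graph from Fact 3, with right side $Y_0$. For each left vertex, call the set of its non-neighbors in $Y_0$ a *base set*. Let $Y=Y_0^g$, and let the hyperedges be all products of $g$ base sets. Then $h=\nu^g$.

If the large biclique exists, then at least $(1/2-\xi)\nu$ base sets lie in a set of at most $(1/2+\xi)\nu$ vertices. The $g$-th power of this set gives the Yes case.

Otherwise, every subset of $Y_0$ of density at least $\xi$ is missed by at most a fraction $\xi$ of the base sets. We claim that every $Z\subseteq Y_0^j$ of density at least $j\xi$ is missed by at most a fraction $j\xi$ of the products of $j$ base sets. We have just seen this for $j=1$.

For $j\ge2$, let $Z'$ be the set of first coordinates whose fiber in $Z$ has density at least $(j-1)\xi$. The density of $Z$ is at most that of $Z'$ plus $(j-1)\xi$, so $Z'$ has density at least $\xi$. A random first factor therefore contains a point of $Z'$ with probability at least $1-\xi$. By induction, the product of the other factors meets the fiber of that point with probability at least $1-(j-1)\xi$. This proves the claim.

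Applying the claim with $j=g$ to the complement of a set of at most $h/2$ vertices gives the No case. $\square$

Instances with bounded $h$ can be solved by enumeration, so we may assume that $h$ exceeds any given constant.

**Theorem 5.** *Assume SSEH and NP ⊄ BPP, and fix $\varepsilon\in(0,1/16]$. Let $r$ be two-candidate majority in the one-step model. No efficient algorithm, on all instances with $n$ sufficiently large, finds a set $S$ of at most $c_0B\ln n/\varepsilon$ links with $\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-\varepsilon$.*

**Proof.** Choose $g\ge1$ with $8\varepsilon\le2^{-g}<16\varepsilon$, and let $\eta=\varepsilon$. From the same formula $\varphi$, construct a hypergraph by Lemma 5 and a set system by Fact 1, with $\sigma\ge4h^2$. Build their switch network.

The swing voters prefer the opponent, and the other nodes prefer $c_*$. If the network has $n_0$ nodes, add $n_0-1$ isolated voters who prefer the opponent. Then $c_*$ wins exactly when all swing voters are reached, and $n\le4h^2\sigma\le\sigma^2$. Let $B=\lfloor2^{1-g}h\rfloor b\le32\varepsilon hb$.

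If $\varphi$ is satisfiable, then $B$ links cover all vertices of the set in the Yes case. By Lemma 4,
$$\mathrm{OPT}_r(B)\ge\beta'+\beta2^{-1-g}\ge\beta'+4\beta\varepsilon.$$
So a correct output has either $\chi(S)=1$ or $\beta\chi(S)\ge4\beta\varepsilon-\varepsilon$. Since $4-1/\beta>1$, in both cases $\chi(S)>\varepsilon$.

If $\varphi$ is unsatisfiable, then a set within the allowance has size at most
$$64c_0hb\ln\sigma=\frac h2\,\gamma b\ln\sigma.$$
It covers at most $h/2$ vertices, so $\chi(S)\le\varepsilon$. Computing $|S|$ and $\chi(S)$ therefore decides $\varphi$. $\square$

## 7. Non-Monotone Rules

In this section, we show that Corollary 1 cannot be extended beyond monotone rules. Fix $m$. We call a rule *regular* if it has the following three properties.

- It is anonymous.
- It is homogeneous: replicating every voter the same number of times does not change whether $c_*$ wins.
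- There is $\kappa\in(0,1)$ such that $c_*$ loses whenever at least a fraction $1-\kappa$ of the voters rank it last.

**Lemma 6.** *Let $r$ be regular and not monotone. Any network with two marked nodes $v^+$ and $v^-$ can be extended in polynomial time to an election in which $c_*$ wins if and only if $v^+$ is reached and $v^-$ is not. For plurality with runoff and three candidates, this can be done in the one-step model.*

**Proof.** There are a winning profile $P$ and a losing profile $P'$ that differ only in that voter 1 raises $c_*$. We may assume that they have at least $2/\kappa$ voters. Indeed, we can replicate both profiles and change the copies of voter 1 one at a time, and some step then turns a victory into a defeat. These profiles are fixed once and for all.

Obtain $P^0$ from $P$ by moving $c_*$ to the last position for all voters except 1 and 2. By regularity, $c_*$ loses in $P^0$.

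Let $t$ be the number of nodes of the network. The initial profile consists of $t$ copies of $P^0$.

- The copies of voter 2 are the nodes of the network, and they have $s_v=0$.
- The copies of voter 1 are new nodes that revise to their ranking in $P'$.
- All other copies are new nodes that revise to their ranking in $P$.

Add edges of probability 1 from $v^+$ to the third group, and from $v^-$ to the second and third groups. The final profile consists of $t$ copies of $P^0$ if neither marked node is reached, of $P$ if only $v^+$ is reached, and of $P'$ if $v^-$ is reached. Homogeneity gives the claim.

For plurality with runoff, take $t$ copies of the profile in Section 4, and use $t$ voters of the first row as the nodes of the network. Let $v^+$ point to $2t$ voters of the second row, and let $v^-$ point to all $4t$ of them. Leave the remaining voters isolated. $\square$

**Theorem 6.** *Let $r$ be regular and not monotone.*

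*(a) Unless NP ⊆ BPP, no efficient algorithm finds a set $S\subseteq L$, of any size, with $\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-1/40$.*

*(b) Assume SSEH. For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish instances with $\mathrm{OPT}_r(B)\ge1-\zeta$ from instances with $\mathrm{POV}_r(S)\le\zeta$ for all $S\subseteq L$.*

*For plurality with runoff and three candidates, both statements hold in the one-step model.*

**Proof.** (a) Take an instance of Fact 2. We may assume $b,|\Omega|\ge1000$, since otherwise enumeration solves it. Create a seed $v_0$, the marked nodes, and a node for each set and each element. The links from $v_0$ to the sets have probability 1. Each set has edges of probability 1 to its elements and an edge of probability $1/(5b)$ to $v^-$. Each element has an edge of probability $1/|\Omega|$ to $v^+$. Apply Lemma 6 and let $B=b$.

If $S$ links to $tb$ sets that cover a fraction $x$ of $\Omega$, then
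$$\mathrm{POV}_r(S)=\Big(1-\big(1-\tfrac1{|\Omega|}\big)^{x|\Omega|}\Big)\big(1-\tfrac1{5b}\big)^{tb}.$$
This value can be computed in polynomial time, and it is within $0.001$ of $\Phi=(1-e^{-x})e^{-t/5}$.

If $b$ sets cover $\Omega$, then linking to them gives $\Phi=(1-e^{-1})e^{-1/5}>0.517$.

Suppose instead that any $b$ sets cover at most two thirds of $\Omega$. If $x\le2/3$, then $\Phi\le1-e^{-2/3}<0.487$. If $x>2/3$, then $t>1$. A random choice of $b$ of the $tb$ sets covers at least a fraction $x/t$ in expectation, so $t\ge3x/2$. Hence $\Phi\le(1-e^{-x})e^{-0.3x}$. This function increases on $[0,1]$ and is below $0.47$ at $x=1$.

Thus $\mathrm{OPT}_r(B)>0.516$ in the first case, while every $S$ has $\mathrm{POV}_r(S)<0.488$ in the second. The gap exceeds $1/40$, so evaluating the output distinguishes the two cases.

(b) Fix a rational $\xi\in(0,\zeta/2]$. Choose $g$ with $\exp(-\xi2^{g-2})\le\xi$, let $\eta=\xi^22^{-1-g}$, and take a hypergraph from Lemma 5. Put
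$$\mu=\frac{2^{g+1}}{\xi h},\qquad\mu'=\frac{\xi2^{g-1}}h.$$
Both are at most 1 for large $h$.

Create a seed, the marked nodes, and a node for each hyperedge and each vertex. The links to the hyperedges have probability 1. Each hyperedge has edges of probability 1 to its vertices and an edge of probability $\mu$ to $v^+$. Each vertex has an edge of probability $\mu'$ to $v^-$. Apply Lemma 6 and let $B=h$. If $S$ links to $k$ hyperedges whose union has $k'$ vertices, then
$$\mathrm{POV}_r(S)=\big(1-(1-\mu)^k\big)(1-\mu')^{k'}.$$

In the Yes case, some $S$ has $\mu k\ge1/\xi$ and $\mu'k'\le\xi$. Then $\mathrm{POV}_r(S)\ge1-e^{-1/\xi}-\xi\ge1-\zeta$.

In the No case, if $k\le\eta h$, then $\mathrm{POV}_r(S)\le\mu\eta h=\xi$. Otherwise $k'>h/2$, and $\mathrm{POV}_r(S)\le\exp(-\mu'h/2)=\exp(-\xi2^{g-2})\le\xi$. $\square$

Combining Corollary 1(a) with Theorem 6(a), we obtain the dichotomy.

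**Corollary 2.** *Assume NP ⊄ BPP. Let $r$ be a regular rule for a fixed number of candidates, and let the shifts $s_v\ge0$ be part of the input. The following are equivalent.*

1. *The rule $r$ is monotone.*
2. *For every $\varepsilon\in(0,1)$, an efficient algorithm finds a set $S$ of $O(B\log n/\varepsilon)$ links with $\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-\varepsilon$.*
3. *An efficient algorithm finds a set $S$ of links, of any size, with $\mathrm{POV}_r(S)\ge\mathrm{OPT}_r(B)-1/40$.*

## 8. Conclusions

The inapproximability of the probability of victory offers limited protection against a manipulator who can add links. With a fixed number of candidates and any anonymous monotone rule, a budget larger by a factor $O(\log n/\varepsilon)$ recovers the optimal probability up to $\varepsilon$, even if the manipulator does not know the rule. Under SSEH and NP ⊄ BPP, this factor cannot be improved. Among regular rules with voter-dependent shifts, and assuming NP ⊄ BPP, exactly the non-monotone ones remain hard with an unlimited budget.

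These are worst-case results. We have not optimized the constants or tested the algorithm on real networks.

Several questions remain. Theorem 4 shows that the factor $d$ is needed for the class-by-class guarantee, but it does not determine the best dependence on $m$ for a particular rule such as Copeland. It would also be useful to classify all rules within the one-step model, where our hardness result covers plurality with runoff. Finally, our reductions give probability zero to most links, and better guarantees may be possible when every link succeeds with constant probability.
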